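# Minimax Prediction in Ising Models on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bresler and Karzand asked how many samples are needed to fit a graphical model with known structure so that all marginals of order $k$, and hence all posteriors involving $k$ variables, are accurate. They treated Ising models on trees without external field. We answer the question for every graph, up to a polynomial. Let $\gamma(G)$ be the largest $b$ such that $G$ has $2^b$ vertices that cannot be split by fewer than $b$ vertices. For Ising models with external field on $G$, and for pairwise models over any fixed alphabet, accuracy $\eta$ takes $\eta^{-2}\big(k\,2^{\min\{k,\gamma(G)\}}\log p\big)^{\Theta(1)}$ samples, where $p$ is the number of nodes. Treewidth does not determine this quantity. The main step shows that every graph has $\Omega(\gamma(G))$ nodes on which Ising models can approximate an arbitrary distribution.**

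## I. Introduction

A graphical model is usually fitted in order to be queried. The graph comes from knowledge of the application and the parameters come from data. The fitted model is then used to compute posteriors $P(X_i|X_S)$ for many different $i$ and $S$. Bresler and Karzand [3] asked how much data this takes.

**Motivating Question:** Given a graph $G$ on $p$ nodes, how many samples from a model on $G$ are required before all posteriors involving at most $k$ variables can be made accurate?

Following [2], [3], we use the local total variation

$$\mathcal L^{(k)}(P,Q)=\max_{|S|\le k}d_{\mathsf{TV}}(P_S,Q_S).$$

It controls posteriors, since for $|S|<k$

$$\sum_{x_S}P(x_S)\,\big|P(x_i|x_S)-Q(x_i|x_S)\big|\le 2\mathcal L^{(k)}(P,Q).\tag{I.1}$$

For trees without external field, $O(\eta^{-2}k\log p)$ samples give loss $\eta$ [3]. Without a model, the cost is exponential in $k$. One might expect treewidth to decide where a given graph falls, but it does not. A disjoint union of $w\times w$ grids and a single $w\times 2^w$ grid both have treewidth $w$. At $k=w$, the cost is polynomial in $w$ for the first and exponential in $w$ for the second.

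We show that the deciding quantity is the parameter $\gamma(G)$ of Definition II.1. When $\gamma$ is small, all but a few variables can be summed out of any query at little cost. When $\gamma$ is large, the graph can be wired as a memory with $2^{\Omega(\gamma)}$ cells, addressed by $\Omega(\gamma)$ spins. Each sample then reveals only one cell.

The difficulty is to build this memory in an arbitrary graph. Connectivity appears in the exponent, so we may lose only a constant factor of it. Grid theorems lose a polynomial. Copying the address along disjoint trees loses the logarithm of the number of cells, which is all of it. We instead encode the address with an error-correcting code. Neighboring regions share most of the code symbols, and local parity checks force agreement on the rest.

### A. Related work

The loss $\mathcal L^{(k)}$ was studied for unknown trees in [2] and by Boix-Adserà, Bresler and Koehler [1]. Devroye, Mehrabian and Reddad [12] found the minimax rate on every graph for $k=p$. Our estimator uses the same minimum distance method [11].

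Chandrasekaran, Srebro and Harsha [5] used grid minors to show that inference is hard on graph classes of unbounded treewidth. Arbitrary distributions are known to be representable on large complete bipartite graphs [20] and on large grids with fields [10]; see [23] for other families. Proposition V.2 gives such a statement for each individual graph.

Geelen and Joeris [15] determined the unavoidable minors of graphs with a sufficiently large highly connected set. We need sets whose size is only exponential in the connectivity. Unbreakable sets come from [9]. Well-linked clusters, and trees and paths of clusters, are ideas of Chekuri and Chuzhoy [6]. The alternative between many leaves and long bare paths appears in [19], [21]. The random coloring in Section V-G is that of Cheriyan and Salavatipour [8], whose logarithmic loss is unavoidable for packing trees.

## II. Model and Notation

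Let $G=(\mathcal V,\mathcal E)$ have $p$ vertices. We write $\mathcal P_G$ for the distributions on $\{0,\dots,q-1\}^{\mathcal V}$ of the form

$$P(x)\propto\exp\Big(\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{ij\in\mathcal E}\theta_{ij}(x_i,x_j)\Big),$$

with no bound on the parameters. For $q=2$ these are the Ising models with external field. Every coordinate of every sample is observed, and $\widehat P$ is the empirical distribution. Let $n^*(G,k,\eta)$ be the least number of i.i.d. samples for which some estimator $Q$ has $\mathbb E\,\mathcal L^{(k)}(P,Q)\le\eta$ for all $P\in\mathcal P_G$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *separation* of a graph is a pair of edge-disjoint subgraphs, its *sides*, whose union is the graph. Their common vertices form the *separator*, whose size is the *order*.

**Definition II.1.** A vertex set $\mathcal X$ is *$b$-unbreakable* if every separation of $G$ of order less than $b$ has a side with at most $2b$ vertices of $\mathcal X$. We define $\gamma=\gamma(G)$ as the largest $b$ for which $G$ has a $b$-unbreakable set of $2^b$ vertices.

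Balanced separators give $\gamma\le\max\{4,\mathrm{tw}(G)+1\}$. They also give $\gamma=O(\log w)$ for a disjoint union of $w\times w$ grids. A long side of the $w\times2^w$ grid is $w$-unbreakable, so that graph has $\gamma\ge w$.

A set $Y$ is *linked to* $U$ if there are $|Y|$ vertex-disjoint paths from $Y$ to $U$. One-vertex paths are allowed. A set $W$ is *$\ell$-well-linked* in a graph if every separation of order $j<\ell$ has a side with at most $j$ vertices of $W$. By Menger's theorem, this says that any two subsets of $W$ of the same size at most $\ell$ are linked.

## III. Main Result

**Theorem III.1** (Sufficient sampling)**.** *Let $D_k=\min\{q^k,\,6k\,q^{4\gamma+4}\}$. Given $n$ samples, there is an estimator $Q\in\mathcal P_G$ such that for all $P\in\mathcal P_G$ and all $1\le k\le p$,*

$$\mathbb E\,\mathcal L^{(k)}(P,Q)\le C\sqrt{\frac{D_k+k\log(ep/k)}{n}}.$$

**Theorem III.2** (Necessary sampling)**.** *For every graph $G$ and all $q\ge2$, $1\le k\le p$ and $\eta\le c$,*

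$$n^*(G,k,\eta)\ \ge\ c\,\eta^{-2}\Big(2^{\min\{k,\,c\gamma\}}+k\log(ep/k)\Big).$$

*The estimator need not belong to $\mathcal P_G$. The first term is necessary even for making one fixed posterior accurate in the sense of (I.1).*

**Corollary III.3.** *For fixed $q$, uniformly over all graphs, all $k$ and all $\eta\le c$, up to constant factors,*

$$n^*(G,k,\eta)=\eta^{-2}\Big(k\,2^{\min\{k,\gamma(G)\}}\log(ep)\Big)^{\Theta(1)}.$$

The corollary follows because $k\log(ep/k)\ge\max\{k,\log(ep)\}$.

For Ising models with $k\le c\gamma$, the two theorems match up to a constant. In that range, knowing the graph gives no advantage over the empirical distribution. In general we do not determine the constant in the exponent, and we make no claim of computational efficiency. The lower bound uses external fields and strong interactions.

## IV. Proof of Sufficiency

**Lemma IV.1.** *For each set $S$ of $k$ vertices there are $U\supseteq S$ and a linear space $\mathcal F_S$ of functions of $x_U$, of dimension at most $D_k$, that contains $\log Q_U$ for every $Q\in\mathcal P_G$.*

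*Proof of Theorem III.1.* The events $\{f>0\}$ with $f\in\mathcal F_S$ form a class $\mathcal A_S$ of VC dimension at most $D_{|S|}$. Put

$$\epsilon_k^2=\frac{D_k+k\log(ep/k)}n,\qquad\Delta(Q)=\max_{S}\max_{A\in\mathcal A_S}\frac{|Q(A)-\widehat P(A)|}{\epsilon_{|S|}}.$$

The VC inequality and the bounded differences inequality [11] give

$$\mathbb P[\Delta(P)>C+u]\le\sum_k\binom pk e^{-2u^2k\log(ep/k)},$$

so $\mathbb E\,\Delta(P)\le C$. Choose $Q\in\mathcal P_G$ with $\Delta(Q)$ within $1$ of its infimum. The event $\{P_U>Q_U\}$ belongs to $\mathcal A_S$. Hence $d_{\mathsf{TV}}(P_S,Q_S)\le d_{\mathsf{TV}}(P_U,Q_U)\le(2\Delta(P)+1)\epsilon_{|S|}$. □

### A. Summing out variables (Proof of Lemma IV.1)

The choice $U=S$ gives dimension $q^k$. For the other bound let $b=\gamma+1$. By [4, Theorem 2.3], $G$ has a tree decomposition in which adjacent bags share fewer than $b$ vertices and every bag is $b$-well-linked in $G$. Bags are therefore $b$-unbreakable, so they have fewer than $2^b$ vertices.

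Fix a bag $W$. Each component of $G-W$ has fewer than $b$ neighbors. We claim that the number $\nu$ of distinct neighborhoods is at most $8^b$.

Suppose not, and choose $2^b$ of the neighborhoods at random. A given $R\subseteq W$ with $|R|<b$ contains $b$ chosen neighborhoods with probability at most $(4^b/\nu)^b<2^{-b^2}$. There are at most $2^{b^2}$ such sets $R$, so for some choice none of them does. For each chosen neighborhood, take one vertex from a component having it.

Every separation of order less than $b$ has a side $A$ with fewer than $b$ vertices of $W$. If a chosen vertex lies in $A$, then its component meets the separator or has its neighborhood inside $W\cap V(A)$. Each case occurs fewer than $b$ times. The chosen vertices are thus $b$-unbreakable, contradicting $b>\gamma$.

Now mark one bag for each vertex of $S$. Also mark the branching nodes of the subtree that these bags span. At most $2k$ bags are marked; let $U$ be their union. Each unmarked component of the tree touches at most two marked bags, and at most $2k$ components touch two. After summing out $\mathcal V\setminus U$, the function $\log Q_U$ is a sum of terms, each depending on one of the following:

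- at most two vertices of a marked bag;
- the neighborhood of a component of $G-W$, with $W$ marked;
- the fewer than $2b$ vertices that an unmarked component of the tree shares with its two marked neighbors.

The dimension is at most $2k(4^bq^2+8^bq^b+q^{2b})\le6kq^{4b}$. □

## V. Proof of Necessity

### A. Expressive graphs

An *energy* on a graph is a quadratic polynomial in binary variables indexed by its vertices, with cross terms only on edges. Its minimizers are its *ground states*.

**Definition V.1.** A graph is *$m$-expressive* if it has an energy, a set $S$ of $m$ vertices and a set $I$ of vertices such that:

1. every value of $x_S$ occurs in a ground state;
2. on ground states each $x_i$ with $i\in I$ is a function of $x_S$, and these functions span all real functions on $\{0,1\}^S$.

Pinning vertices of $S$ shows that such a graph is also $m'$-expressive for $m'\le m$.

**Proposition V.2.** *Every graph $G$ is $\lfloor c\gamma(G)\rfloor$-expressive.*

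*Proof of Theorem III.2.* Let $m=\min\{k,\lfloor c\gamma\rfloor\}$. If $m=0$, the second term of the bound dominates. Otherwise take an energy $E$ as in Definition V.1, and let $K\to\infty$ in

$$P(x)\propto\exp\Big(-KE(x)+\sum_{i\in I}\alpha_ix_i\Big).$$

For $q>2$, suppress the other symbols by fields. By property 2, the choice of $\alpha$ can give $X_S$ any positive limiting law. The limiting law of $X$ given $X_S$ is uniform on the compatible ground states and does not depend on $\alpha$. So $X_S$ is sufficient.

Make $m-1$ bits of $X_S$ uniform. Give the last bit conditional mean $\frac12\pm C\eta$, with a separate sign for each value of the others. By Assouad's lemma [26], the expected posterior error (I.1) is at least $3\eta$ for some choice of signs unless $n\ge c2^m/\eta^2$. For fixed $n$, the risk is continuous in $P$ uniformly over estimators. A bound exceeding $2\eta$ therefore holds for some finite $K$.

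The second term is standard and needs only independent spins. If $k\log(ep/k)\le C$, two hypotheses suffice. Otherwise let $k'=\max\{1,\lfloor k/8\rfloor\}$. The sparse Varshamov–Gilbert lemma [24] gives $e^{ck\log(ep/k)}$ sets of size $k'$ with pairwise symmetric differences at least $k'/2$. For each set, bias its spins by $C\eta/\sqrt{k'}$ and leave the others uniform. These laws are pairwise $8\eta$ apart in $\mathcal L^{(k)}$ and have divergence $O(\eta^2)$. Fano's inequality completes the proof. □

We build energies from simple parts. A graph $F$ *simulates* $H$ if $V(H)$ is identified with a subset of $V(F)$ and every energy on $H$ arises from an energy on $F$ by minimizing over the other variables. Simulation is transitive, and it passes expressiveness from $H$ to $F$. A subgraph $F$ of a larger graph may be replaced by $H$ if $V(H)$ includes all vertices that $F$ shares with the rest. The *size* of a graph is its number of vertices plus edges.

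*a) Copies.* Give each vertex of $H$ a set of copies in $F$. Suppose that the ground states of some energy make the copies of each vertex agree, and realize every assignment to $V(H)$. If every edge of $H$ appears between two copies, then $F$ simulates $H$, with any one copy representing each vertex. To see this, scale that energy by a large constant. The penalty $(x_u-x_v)^2$ ties adjacent variables, so a graph simulates its minors.

*b) Constraints.* For $R\subseteq\{0,1\}^A$, take vertices $z_a$, $a\in R$, each adjacent to all of $A$. With Hamming distance, the ground states of

$$\sum_{a\in R}z_a\big(2\,\mathrm{dist}(x_A,a)-1\big)\tag{V.1}$$

are exactly the states with $x_A\in R$ and $z_a=\mathbf 1\{x_A=a\}$. Thus $K_{m,2^m}$ is $m$-expressive. Also, a Boolean circuit can be enforced on a graph of proportional size.

*c) Crossings.* The energy $(x+y+v-2u)^2$ vanishes for some $u$ exactly when $v=x\oplus y$. Take a wheel with center $v$ and rim $x,y,x',y'$. Place such a vertex $u$ in each of the triangles $vxy$, $vyx'$ and $vxy'$. This forces $x'=x$ and $y'=y$, and leaves the adjacent variables $x,y$ free.

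The gadget is planar. It is therefore a minor of a $g\times g$ grid, for an odd absolute constant $g$, with $x,y,x',y'$ at the midpoints of the four sides. Putting a gadget at each intersection of spaced rows and columns shows that a grid of side $Cs$ simulates $K_{s,s}$. One class of $K_{s,s}$ can be placed at the first $s$ vertices of the first column. In turn, $K_{s,s}$ simulates every graph of size at most $s$, with its vertices placed arbitrarily in that class.

### B. Clusters (Proof of Proposition V.2)

Let $b=\gamma(G)$, and fix a $b$-unbreakable set $\mathcal X$ of $2^b$ vertices. Set

$$m=\lfloor b/C_4\rfloor,\qquad\lambda=C_1m,\qquad r=C_2\lambda,\qquad\ell=C_3r.$$

The integers $C_1,\dots,C_4$ are absolute constants, each large compared with the earlier ones. By decreasing $c$ in the proposition, we may assume that $m$ is large compared with all of them. We must show that $G$ is $m$-expressive.

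The *weight* of a subgraph $F$ is $\mu(F)=|\mathcal X\cap V(F)|$, and likewise for vertex sets. Its *boundary* $\partial F$ consists of its vertices that are incident with an edge of $G$ outside $F$.

**Definition V.3.** Let $F$ be a subgraph without isolated vertices.

- $F$ is a *cluster* if $\partial F$ is $\ell$-well-linked in $F$, and both $V(F)$ and its complement have weight more than $2b$.
- A cluster is a *processor* if it simulates every graph of size at most $r$, with any chosen vertices of that graph placed at any distinct vertices of $\partial F$.
- $F$ is *$(w,h)$-tame* if the following two conditions hold.

**(T1)** For every $\mathcal X'\subseteq\mathcal X\cap V(F)$, some separation of $F$ of order at most $w$ has at least $|\mathcal X'|/3$ vertices of $\mathcal X'$ on each side.

**(T2)** Take $Z\subseteq V(F)$ and put $z=|Z|+1$. Take any disjoint connected subgraphs of $F-Z$ of positive weight, called *blobs*. Then there are at most $wz^4$ sets of size at most $h$ such that all but $wz^4$ blobs have their neighborhood in $Z$ inside one of these sets.

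Tameness passes to subgraphs. The proof rests on four lemmas.

**Lemma V.4.** *If $G$ is not $m$-expressive, then $G$ without its isolated vertices is $(2^{Cm},m)$-tame. Here $C$ does not depend on $C_1,\dots,C_4$.*

**Lemma V.5.** *Let $F$ be $(w,h)$-tame with $w\ge\max\{b,h\}$, and put $M=w^{20}$. Suppose that $t\ge2$, that $s=t+|\partial F|\le2^{w-1}$, and that $\theta=\mu(F)/(sM)^2\ge M$. Then $F$ contains edge-disjoint clusters $F_1,\dots,F_t$ with $\mu(F_i)\ge\theta$ and $|\partial F_i|\le M$. Each has at most $h$ vertices that lie in $\partial F$ or in another $F_j$.*

We call these last vertices the *hubs* of $F_i$. They belong to $\partial F_i$.

**Lemma V.6.** *Every cluster $F$ with $\mu(F)\ge2^m|\partial F|^2$ is a processor.*

**Lemma V.7.** *If $G$ has $2^{m+1}$ edge-disjoint processors, each sharing at most $m$ vertices with the others, then $G$ is $m$-expressive.*

Suppose that $G$ is not $m$-expressive. By unbreakability, at most $2b$ vertices of $\mathcal X$ are isolated. Apply Lemmas V.4 and V.5 with $t=2^{m+1}$. Since $C_4$ is large, $\theta\ge2^{b-1}/(tM)^2\ge2^mM^2$. The resulting clusters are processors by Lemma V.6, and Lemma V.7 gives a contradiction. This proves Proposition V.2. □

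We record some tools for the proofs of the lemmas. Unbreakability gives $|\partial F|\ge b$ for a cluster $F$. It also gives:

**(∗)** *Every separation of a cluster $F$ of order $j<\ell$ has a side with at most $j$ vertices of $\partial F$ and weight at most $2b$.*

Indeed, a side with at most $j$ boundary vertices is also a side of a separation of $G$ of order at most $2j<b$. The other side of that separation has weight more than $2b$.

By (∗) and Menger's theorem, any set of at most $\ell$ boundary vertices is linked in $F$ to any subset of $V(F)$ of weight more than $2b$. Any two such subsets are joined in $F$ by $\ell$ disjoint paths.

The following facts are standard or follow quickly from known theorems. Proofs are in the Appendix.

**Lemma V.8.**

*(a) Let $Y$ be linked to $U$, and take disjoint trees that each meet $U$. The linking paths can be chosen to meet $U$ only in their last vertices, and to meet only trees that contain one of these last vertices.*

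*(b) In a nonempty graph $J$ there are at most $|V(J)|$ sets $Y$, each lying in a $(|Y|-1)$-connected subgraph, such that every clique is inside one of them.*

*(c) A $\kappa$-connected graph contains a subdivision of every graph of size at most $\kappa/10$. The branch vertices can be prescribed, and no edge between two of them is used.*

*(d) Let $T$ be an independent set of vertices, called terminals. Say that $T$ is $\kappa$-joined if no set of fewer than $\kappa$ nonterminals separates two terminals. In that case there are disjoint connected sets of nonterminals, called nets, such that for every bipartition of $T$ at least $\kappa$ nets are adjacent to both parts.*

### C. Few neighborhoods (Proof of Lemma V.4)

Since $G$ does not simulate $K_{m,2^m}$, it has no grid minor of side $C2^m$. A graph with no $u\times u$ grid minor has treewidth at most $u^C$ [6]. This gives (T1).

For (T2), put $\tau=z^2+4^m$. Call $A\subseteq Z$ *popular* if it lies in the neighborhoods of at least $\tau$ blobs. Popular sets have fewer than $m$ elements, as $K_{m,2^m}$ is not a minor. Let $N$ be their number.

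Every unpopular neighborhood contains a minimal unpopular set. Such a set is empty or is a popular set plus one vertex. So at most $\tau(1+zN)$ blobs have unpopular neighborhoods, and it suffices to prove $N\le z2^{Cm}$.

Suppose not. Popular sets are cliques in the graph $J$ of popular pairs. By Lemma V.8(b), some set $Y$ inside a $(|Y|-1)$-connected subgraph of $J$ contains more than $2^{Cm}$ of them. In particular $|Y|>Cm$.

Fix a small absolute $\epsilon>0$, and take $C$ large in terms of it. A random subset of $Y$ of size $\lfloor\epsilon|Y|\rfloor\ge2m$ contains a given popular subset with probability at least $(\epsilon/4)^m$. Hence some such subset $Y'$ contains $N'\ge4^m$ popular sets.

Pairwise independent hash functions can be computed by circuits of linear size [17]. So there is a random $f:\{0,1\}^m\to\{0,1\}^{Y'}$, with pairwise independent uniform values, that has circuits of size $O(|Y'|)$. Let $\chi_A$ be the parity character of $A$. Consider the matrix

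$$\Gamma_{s,s'}=\frac1{N'}\sum_{A\subseteq Y'\text{ popular}}\chi_A(f(s))\,\chi_A(f(s')).$$

Its diagonal entries are $1$, and each other entry has mean square $1/N'$. For some $f$ the off-diagonal part has Frobenius norm less than $1$, so $\Gamma$ is invertible. Thus $2^m$ of the functions $\chi_A\circ f$ form a basis of the functions on $\{0,1\}^m$.

Take a graph of size $O(|Y'|)$ that enforces the circuit for $f$. As $\epsilon$ is small, Lemma V.8(c) embeds a subdivision of it in $J$ with the outputs at $Y'$. Realize each edge of $J$ through its own blob. Give each of the $2^m$ basis sets $A$ another $2^{|A|}$ blobs adjacent to all of $A$. At most $\tau$ blobs are needed in total, so they can be chosen greedily.

Contract the blobs and apply (V.1) with $R=\{0,1\}^A$ to each basis set. The resulting variables are the indicators $\mathbf 1\{f(s)_A=a\}$, whose span contains the basis. So a minor of $G$ is $m$-expressive, a contradiction. □

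### D. Splitting into clusters (Proof of Lemma V.5)

*Step 1: many pieces.* Split $F$ by (T1), split both sides again, and continue for $j=\lceil\log_2s\rceil<w$ rounds. This gives at least $s$ edge-disjoint pieces, each of weight at least $\mu(F)/3^j\ge\theta M^2/3$.

For a piece $F'$, let $Z$ consist of its vertices in the $j$ separators that produced it. Then $|Z|<w^2$, and the other vertices of $F'$ lie in no other piece. Hence at least $t$ pieces satisfy $V(F')\cap\partial F\subseteq Z$. We find one cluster in each of $t$ such pieces.

*Step 2: few hubs.* Let $N=w^9$. Applying (T1) for $\lceil\log_{3/2}4N\rceil$ rounds gives a set $Z_1$, with $|Z_1|\le32w^{19}$, such that every component of $F'-Z_1$ has weight at most $\mu(F')/4N$.

Apply (T2) to $Z$ and the components of $F'-Z-Z_1$ of positive weight. Their total weight is at least $\mu(F')/2$, and the exceptional ones carry at most $\mu(F')/4$. So components of total weight at least $\mu(F')/4N\ge\theta M$ have their neighbors in $Z$ inside one set $\Phi$ of size at most $h$. Let $F''$ be formed by the edges incident with these components. Then

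$$V(F'')\cap Z\subseteq\Phi,\qquad|\partial F''|\le|\Phi\cup Z_1|\le M.$$

*Step 3: a well-linked boundary.* Put $\phi(d)=\max\{1,d-2\ell\}$. Consider the subgraphs $F^*\subseteq F''$ without isolated vertices that satisfy $\mu(F^*)\ge\theta\,\phi(|\partial F^*|)$. The graph $F''$ is one. Choose one with the smallest boundary, of size $d$.

Its weight exceeds $2b$, and another piece supplies weight more than $2b$ outside it. Hence $d\ge b\ge2\ell+2$.

Suppose that a separation of $F^*$ of order $i<\ell$ has more than $i$ boundary vertices on each side. After isolated vertices are dropped, its sides have boundary sizes $d_1,d_2\le d-1$ with $d_1+d_2\le d+2\ell$. These inequalities imply $\phi(d_1)+\phi(d_2)\le\phi(d)$. One side then contradicts the choice of $F^*$. So $F^*$ is a cluster, and its hubs lie in $\Phi$. □

### E. Building a processor (Proof of Lemma V.6)

In this subsection $h=10r$, $w=r^C$ for a large constant $C$, and $M=w^{20}$.

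**Lemma V.9.** *A cluster $F$ that is not a processor is $(w,h)$-tame.*

*Proof.* Suppose that (T1) fails for $\mathcal X'$. Then $|\mathcal X'|>w$. Every separation of order at most $w$ has exactly one *small* side, containing less than a third of $\mathcal X'$. These choices form a tangle.

We use the rooted grid theorem in the following form. Suppose that a tangle has order at least $u^C$, and that a set $Y$ with $|Y|\le u$ lies in the small side of no separation of order less than $|Y|$. Then there is a $u\times u$ grid minor in which the first $|Y|$ branch sets of the first column each contain a vertex of $Y$. This is [22, 1.2]. Its proof needs only a grid of side $O(u^2)$ that agrees with the tangle. Polynomial order supplies such a grid by [18, Section 14] and [6].

By (∗), every $r$-subset of $\partial F$ satisfies the hypothesis, since large sides have weight more than $2b$. So $F$ simulates $K_{r,r}$ with one class at any such subset. This makes $F$ a processor, a contradiction.

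For (T2), let $J$ be the graph of pairs in $Z$ that have at least $z^2$ common adjacent blobs. At most $z^4$ blobs have a neighborhood that is not a clique of $J$. By Lemma V.8(b), (T2) holds unless $J$ has an $h$-connected subgraph $J'$.

In that case give every edge of $J'$ two blobs of its own, both adjacent to both ends, and assign one to each end. Let $T_v$ be a tree spanning $v$ and its blobs.

Let $Y\subseteq\partial F$ with $|Y|\le r$. In a separation of order less than $|Y|$, a side containing $V(J')$ contains at least $h(h-r)-r>2b$ blobs. So (∗) shows that $Y$ is linked to $V(J')$. By Lemma V.8(a), we may assume that the paths meet $T_v$ only when one of them ends at $v$.

Embed the desired graph of size at most $r$ in $J'$ by Lemma V.8(c), with the ends of these paths as the appropriate branch vertices. Each edge used has an end that is not a branch vertex, and the blob assigned to that end is untouched. So $F$ is a processor, again a contradiction. □

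A *system* consists of edge-disjoint clusters and *bundles* of paths between them, subject to the following rules.

- Each cluster has at most $h$ designated boundary vertices, its hubs. These include all vertices that it shares with other clusters.
- The paths of a bundle run between non-hub boundary vertices of the same two clusters.
- All paths are disjoint and have no inner vertex in a cluster.

The *shape* of a system is the graph whose nodes are the clusters and whose edges are the bundles. Its *width* is the size of its smallest bundle.

In a cluster of a system, any two boundary sets of the same size at most $\ell-h$ are linked by paths that avoid all other hubs. To see this, add those hubs to both sets. Whenever we continue some paths of a bundle through a cluster, we discard the rest.

Take $C_3$ divisible by $256^{10}$. Put $\nu_i=256^{-i}\ell$, $a=\nu_7/128$ and $d=\nu_9/128$. The next lemma doubles the number of clusters repeatedly without reducing the width.

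**Lemma V.10.** *Let $F$ be a $(w,h)$-tame cluster with $|\partial F|\le M$ and $\mu(F)\ge M^{5j+1}$. Let $A,B,\Phi\subseteq\partial F$ be disjoint, with $|A|=|B|=a$ and $|\Phi|\le h$. Then $F$ contains a tree-shaped system with at least $2^j$ clusters and two extra bundles, one from $A$ and one from $B$, each ending at a single cluster. All bundles have at least $d$ paths. These paths are disjoint, meet clusters only at their designated ends, and avoid $\Phi$. Each cluster receives at most nine bundles, and its vertices in $\Phi$ are hubs.*

*Proof.* For $j=0$ take $F$ itself, with one-vertex paths. For $j\ge1$, Lemma V.5 gives eight clusters of weight at least $M^{5j-4}$. Let $\Psi$ consist of $\Phi$ and all their hubs, so that $|\Psi|\le9h\le\nu_8$. We build nine bundles in $F-\Psi$.

Begin with one cluster regarded as joined. At stage $i\le7$, let $U$ be the set of vertices of joined clusters outside $\Psi$. By (∗), there are $\nu_i$ disjoint paths in $F-\Psi$ from an unjoined cluster to $U$. By Lemma V.8(a), they can be chosen to meet at most $\nu_i$ earlier paths, which we discard. Shorten each new path to start at its last vertex in an unjoined cluster. At least $\nu_i/64$ of them run between the same two clusters. These form bundle $i$ and join one more cluster.

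At stages 8 and 9 do the same with $\nu_8$ paths from $A$ and $\nu_9$ paths from $B$. These exist by (∗), since $a-|\Psi|\ge\nu_8$. At the end, bundle $i$ has at least

$$\nu_i/64-\sum_{i'>i}\nu_{i'}\ge\nu_i/128$$

paths. So the seven tree bundles have at least $a$ paths, and the two extra bundles have at least $d$.

A tree on eight nodes has at least five nodes of degree at most two. At least three of these receive no extra bundle, and two of the three are nonadjacent. Apply induction inside these two clusters. For $A$ and $B$ use the ends of $a$ paths from each incident bundle, and for $\Phi$ use the hubs. At a leaf, choose $B$ arbitrarily and discard its bundle. Concatenating bundles gives the required system. □

**Lemma V.11.** *A tree-shaped system of width $d$, with maximum degree nine and at least $2^{C\log^2L}$ clusters, yields a path-shaped system of width at least $d/400$ with $L$ clusters.*

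*Proof.* Trim all bundles to $d$ paths. We use three operations, each of which removes a cluster by routing through it.

1. *Two bundles* are joined into one with no loss.
2. *Three bundles* of size $d$ are replaced by a triangle of bundles of size $\lfloor d/3\rfloor$ on the three neighbors. Attach a terminal to the ends of each bundle, and apply Lemma V.8(d) in the cluster minus its hubs. Each terminal has $d$ neighbors, so it shares exactly $d$ nets with the others. Each pair therefore has the same number of exclusive nets. Divide the nets common to all three terminals evenly among the pairs.
3. *Two cycles* of the shape that meet only at this cluster are merged. Trim the four bundles to a common size $s$. Link the ends of the two bundles of one cycle to the ends of the two bundles of the other. One of the two pairings gets at least $s/2$ paths in both of its pairs. Either pairing produces a single cycle.

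Assume that the tree has no path on $L$ nodes, and root it. Let $\sigma(v)$ be the largest height of a subdivided complete binary tree descending from $v$ or from a descendant of $v$. The nodes sharing the root's value $\sigma$ form a path. By induction, the tree has at most $(10L)^{\sigma+1}$ nodes. Hence $\sigma\ge6\lceil\log_2L\rceil$.

By deleting branches and using operation 1, we obtain a complete binary tree of height $3\lceil\log_2L\rceil$ in which each node reaches its two children through an additional cluster of degree three. Operation 2 then makes each node form a triangle with its children.

Apply operation 3 at every node whose depth is not divisible by three. Each remaining non-leaf $v$ now forms a 9-cycle with its eight descendants three levels down. Each such cycle took six merges, so its width is at least $\lfloor d/3\rfloor/64$.

Starting at the root, mark the two nodes at distance three from $v$ on its cycle. Discard everything below the other six, and repeat at the marked nodes. Then apply operation 3 at all marked non-leaves. No two marked nodes are adjacent, so each bundle takes part in at most one of these merges. The result is a cycle of width at least $\lfloor d/3\rfloor/128$ through at least $L$ clusters. □

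**Lemma V.12.** *Let $T_1,\dots,T_g$ be connected graphs on a common index set of size at least $Cr$. Form a graph with these as layers, joining equal indices in consecutive layers. It has an energy whose ground states carry $r+1$ free variables $x_1,\dots,x_r,y$ with two properties. Each $x_i$ has a copy in the first layer and a copy in the last. Some copy of $y$ is adjacent to some copy of each $x_i$.*

*Proof.* Take a spanning tree of $T=\bigcup T_i$ with as many leaves as possible. Suppose that it has at least $r$ leaves. Tie equal indices across the layers, use $r$ leaves for the $x_i$, and tie the rest of the tree into $y$.

Otherwise, fewer than $2r$ vertices have tree degree different from two, and the others form fewer than $2r$ paths. Trim two vertices from each end of each path, and call what remains a *strand*. The strands cover all but $10r$ indices.

A strand vertex $u$ has degree two in $T$. Indeed, suppose that $uv$ is an additional edge, and let $u,u_1,u_2,\dots$ be the tree path to $v$. Exchange $uv$ for $uu_1$ if $v=u_2$, and for $u_1u_2$ otherwise. This increases the number of leaves.

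Each connected graph $T_i$ therefore misses at most one edge of each strand. Deleting all missed edges leaves at most $2r(g+1)$ paths. These contain $r$ disjoint segments of $g$ vertices, present in every layer.

Across the layers, each segment spans a $g\times g$ grid. Put a crossing gadget there. Let $x_i$ run from the first layer to the last, and let the other variable run along the middle layer. Tie the ends of every middle-layer edge outside the segments. Inner vertices of a segment have no other neighbors in that layer, and the layer is connected. So the tied vertices form a single variable $y$. □

*Proof of Lemma V.6.* Suppose that $F$ is not a processor, so that it is tame by Lemma V.9. Put $L=(r+1)((g+1)r+2)$ and $j=\lceil C\log^2L\rceil$. Then $M^{5j+1}=2^{O(\log^3m)}$.

We have $|\partial F|^2\le\mu(F)\le2^b$, so Lemma V.5 applies with $t=2$. It gives a cluster in $F$ with boundary size at most $M$ and weight at least $2^m/4M^2\ge M^{5j+1}$. Lemmas V.10 and V.11 then give a path-shaped system in $F$ with $L$ clusters and width at least $d/400$.

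Let $Y\subseteq\partial F$ have $r$ vertices. By (∗) and Lemma V.8(a), link $Y$ to the union of the clusters while meeting at most $r$ bundle paths. Discard those paths. Since $C_3$ is large, every bundle retains $d'$ paths for some $d'\ge Cr$.

Each path from $Y$ ends on the boundary of a cluster. Assign it to one such cluster. Some run of $(g+1)r+1$ consecutive clusters is assigned no path. Continue the paths from $Y$ through the clusters on either side until they reach the two ends of the run.

Divide the run into $r$ blocks of $g$ clusters, with a single connecting cluster before, between and after the blocks. In each cluster of a block, link the $d'$ incoming paths to the $d'$ outgoing ones. These paths lie in one component of the cluster minus its hubs. Extend them to a partition of that component into $d'$ connected sets, and contract each set. The block becomes a layered graph as in Lemma V.12.

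In each inner connecting cluster, link the $r$ variables leaving one block to the $r$ variables entering the next, in whatever order they arrive. Now $r$ variables traverse the whole run, and each block supplies a free variable adjacent to all of them. In the first connecting cluster, link the paths arriving from $Y$ to some of the $r$ variables. In the last, link the other variables to the other paths.

Thus $F$ simulates $K_{r,r}$ with one class at $Y$. As $Y$ was arbitrary, $F$ is a processor. □

### F. Sharing a codeword (Proof of Lemma V.7)

We need a fact about percolation on hypergraphs. Its bound does not depend on the number of nodes.

**Lemma V.13.** *For every $\epsilon\in(0,1)$ there is $K$ with the following property. In a finite hypergraph, let every edge have at least two nodes and let every node lie in at least $\lambda$ edges. Keep each edge independently with probability $\rho\ge K/\lambda$. Then some two distinct nodes are connected with probability at least $1-\epsilon$.*

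*Proof.* Suppose not, and let $N$ be the number of edges. Let $\psi(\rho')$ be the expected number of components containing a kept edge at retention probability $\rho'$. Let $J_e$ count those components that meet $e$ when $e$ itself is removed. Adding $e$ changes the count by $1-J_e$, so

$$\psi'(\rho')=\sum_e(1-\mathbb E J_e)\le N.$$

Put $\rho_0=\epsilon\rho/4$, and choose $K$ so that $(1-\rho_0)^{\lambda-1}\le\epsilon/4$. Let $\rho'\in[\rho_0,\rho]$ and take distinct $u,v\in e$. Each lies in another kept edge with probability at least $1-\epsilon/4$. They are connected with probability less than $1-\epsilon$. Hence $\mathbb EJ_e\ge1+\epsilon/2$, and

$$\psi(\rho)\le N\big(\rho_0-(\rho-\rho_0)\epsilon/2\big)<0.$$

This is impossible. □

*Step 1: few connections per processor.* Delete the edges and non-boundary vertices of each processor $F_i$. Add a terminal $t_i$ adjacent to $\partial F_i$. The terminal set $T$ is $\lambda$-joined, because a smaller cut would give a separation of $G$ of order less than $b$ with a cluster on each side.

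Delete nonterminals one at a time for as long as $T$ remains $\lambda$-joined. We claim that at most $4\lambda|T|$ of the remaining nonterminals are adjacent to terminals.

Let $N(D)$ denote the outside neighbors of a vertex set $D$. Call $D$ *tight* if it contains some but not all terminals and $N(D)$ consists of exactly $\lambda$ nonterminals. The complement $D^*$ of $D\cup N(D)$ is then tight, with the same neighborhood. Since $|N(\cdot)|$ is submodular, two tight sets that share a terminal and miss a common terminal have a tight union.

Let $v$ be a nonterminal adjacent to a terminal $t$. By minimality, $v\in N(D)$ for some tight $D$. Passing to $D^*$ if necessary, we may assume $t\notin D$. Extend $D$ to a maximal tight set $D_v$ that avoids $t$. Since $t\notin N(D_v)$, we still have $v\in N(D_v)$.

If $D_v$ and $D_{v'}$ contain the same terminals, their union is tight, so they are equal. Moreover, the sets $D_v\cap T$ and $D_{v'}\cap T$ cannot cross, that is, divide $T$ into four nonempty parts. If they did, whichever of $D_{v'}$ and $D_{v'}^*$ avoids $t$ could be added to $D_v$. A cross-free family on $T$ has at most $4|T|$ members, which proves the claim.

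Restore any deleted vertices that are shared by two processors. Each other nonterminal is adjacent to at most one terminal. So we can select $2^m$ terminals whose neighborhoods $Y_i$ have size at most $8\lambda+m$.

Replace the unselected terminals by their clusters, one at a time. The remaining terminals stay $\lambda$-joined. Indeed, suppose that a smaller cut appears when $F_i$ is restored, and that it has $j$ vertices in $F_i$. One of its sides contains at most $j$ vertices of $\partial F_i$. Exchanging the cut vertices in $F_i$ for these gives a cut, no larger, in the preceding graph, with $t_i$ on the other side.

Lemma V.8(d) now gives nets for the $2^m$ selected terminals. They are disjoint connected subgraphs of $G$, and they meet each selected processor $F_i$ only in $Y_i$.

*Step 2: coloring the nets.* By Gallager's theorem [14], for large $m$ there is a binary linear code of length $6m$ and distance at least $6\delta m$, defined by $3m$ checks on six bits each. Here $\delta>0$ is absolute. Set some information bits to zero so that exactly $m$ remain. The code then has $2^m$ words. Put $\epsilon=4^{-1/\delta}$, and take $C_1\ge6K$ with $K$ from Lemma V.13.

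We fix a sequence of merges, starting from the partition of the terminals into singletons. For any partition with at least two parts, the nets adjacent to two or more parts form a hypergraph on the parts. Its degrees are at least $\lambda$. Merge two parts given by Lemma V.13 with $\rho=1/(6m)$. Continue until one part remains.

Now give every net an independent uniform color in $\{1,\dots,6m\}$. A color *fails* at a merge if its nets do not connect the two merged parts in the hypergraph of that stage. This has probability at most $\epsilon$.

The color indicators are negatively associated [13], and failures of distinct colors are decreasing events in disjoint sets of indicators. So any $s$ given colors all fail with probability at most $\epsilon^s$. The probability that $6\delta m$ or more colors fail at some merge is at most

$$2^m\cdot2^{6m}\epsilon^{6\delta m}=2^{-5m}.$$

Fix a coloring for which this does not happen.

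*Step 3: the energy.* Assign a different codeword $a_i$ to each selected processor. Let $F_i$ simulate a graph consisting of $Y_i$, a register $y^{(i)}$ of $6m$ bits constrained to be a codeword, and a vertex $z_i$ adjacent to the whole register. Tie each vertex of $Y_i$ that lies in a net of color $j$ to $y^{(i)}_j$. This graph has size $O(\lambda+m)\le r$. Tie together the vertices of each net.

For each codeword, the constraints can be satisfied with that word in every register. Conversely, they force all registers to agree. Indeed, suppose that before some merge the registers agree within each part. The words of the two merged parts then agree at every color that does not fail. Their distance is less than $6\delta m$, so they are equal.

Scale these constraints by a large constant, and add

$$\sum_iz_i\big(2\,\mathrm{dist}(y^{(i)},a_i)-1\big).$$

For every common codeword this sum has minimum $-1$. The minimum is attained exactly when each $z_i$ indicates whether the word is $a_i$. Take $S$ to be the $m$ information bits of one register, and $I$ to be the vertices $z_i$. Both conditions of Definition V.1 hold. □

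## Appendix: Proof of Lemma V.8

(a) Among linkages that meet $U$ only in last vertices, choose one with the fewest edges outside the trees. Suppose that it meets a tree containing no last vertex. In that tree, choose a linkage vertex $v$ and a vertex $u\in U$ as close together as possible. Redirect the path through $v$ along the tree to $u$. Its old continuation left the tree along an edge that belongs to no tree. So the number of outside edges decreases, a contradiction.

(b) We use the splitting argument behind Mader's theorem on highly connected subgraphs. Suppose that $U$ lies in a $\kappa$-connected subgraph and $|U|>\kappa$. We show by induction on $|U|-\kappa$ that $|U|-\kappa$ sets suffice for the cliques in $U$. The case $U=V(J)$, $\kappa=0$ is the claim.

If $|U|=\kappa+1$, take $U$. If $J[U]$ is $(\kappa+1)$-connected, increase $\kappa$. Otherwise $J[U]$ has a separation of order exactly $\kappa$ whose vertex sets $U_1,U_2$ are proper subsets of $U$. Every clique lies in one of them, and $(|U_1|-\kappa)+(|U_2|-\kappa)=|U|-\kappa$.

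(c) Let the graph to be embedded have $v$ vertices and $e$ edges. For each end of each edge, choose a different non-branch neighbor of the corresponding branch vertex. This is possible because degrees are at least $\kappa\ge v+2e$. Deleting the branch vertices leaves a $10e$-connected graph. In such a graph any $e$ disjoint pairs of vertices can be joined by disjoint paths [25].

(d) Hind and Oellermann [16] proved that any edge between nonterminals can be either deleted or contracted so that $T$ remains $\kappa$-joined; see [7, Theorem 1.3]. Repeat this until the nonterminals are independent, and let the nets be their preimages. For any bipartition of $T$, the nonterminals adjacent to both parts separate the parts. So there are at least $\kappa$ of them. □

## References

[1] Boix-Adserà, E., Bresler, G., and Koehler, F. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. In *FOCS* (2021).

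[2] Bresler, G., and Karzand, M. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics 48* (2020), 713–737.

[3] Bresler, G., and Karzand, M. Minimax prediction in tree Ising models. In *ISIT* (2020).

[4] Carmesin, J., Diestel, R., Hamann, M., and Hundertmark, F. $k$-Blocks: a connectivity invariant for graphs. arXiv:1305.4557.

[5] Chandrasekaran, V., Srebro, N., and Harsha, P. Complexity of inference in graphical models. In *UAI* (2008).

[6] Chekuri, C., and Chuzhoy, J. Polynomial bounds for the grid-minor theorem. *Journal of the ACM 63* (2016).

[7] Chekuri, C., and Korula, N. A graph reduction step preserving element-connectivity and applications. arXiv:0902.2795.

[8] Cheriyan, J., and Salavatipour, M. Packing element-disjoint Steiner trees. *ACM Transactions on Algorithms 3* (2007).

[9] Cygan, M., Lokshtanov, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. Minimum bisection is fixed-parameter tractable. *SIAM Journal on Computing 48* (2019).

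[10] De las Cuevas, G., and Cubitt, T. Simple universal models capture all classical spin physics. *Science 351* (2016).

[11] Devroye, L., and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[12] Devroye, L., Mehrabian, A., and Reddad, T. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics 14* (2020).

[13] Dubhashi, D., and Ranjan, D. Balls and bins: a study in negative dependence. *Random Structures & Algorithms 13* (1998).

[14] Gallager, R. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[15] Geelen, J., and Joeris, B. A generalization of the Grid Theorem. arXiv:1609.09098.

[16] Hind, H., and Oellermann, O. Menger-type results for three or more vertices. *Congressus Numerantium 113* (1996).

[17] Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Cryptography with constant computational overhead. In *STOC* (2008).

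[18] Kawarabayashi, K., Thomas, R., and Wollan, P. Quickly excluding a non-planar graph. arXiv:2010.12397.

[19] Kleitman, D., and West, D. Spanning trees with many leaves. *SIAM Journal on Discrete Mathematics 4* (1991).

[20] Le Roux, N., and Bengio, Y. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation 20* (2008).

[21] Leaf, A., and Seymour, P. Tree-width and planar minors. *Journal of Combinatorial Theory B 111* (2015).

[22] Marx, D., Seymour, P., and Wollan, P. Rooted grid minors. *Journal of Combinatorial Theory B 122* (2017); arXiv:1307.8138.

[23] Reinhart, T., and De les Coves, G. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731.

[24] Rigollet, P. High-dimensional statistics. Lecture notes for course 18.S997, MIT (2015).

[25] Thomas, R., and Wollan, P. An improved linear edge bound for graph linkages. *European Journal of Combinatorics 26* (2005).

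[26] Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
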